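# Rare Deception Can Destroy the Limit Value of a Dynamic Security Game

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the stochastic deception game (SDG) of He, Islam, Jin and Dai, a fully informed defender pays to conceal the state, and a deceived attacker is assumed to act at random. In this work the attacker is rational, and observes only its own actions and the states that the defender fails to conceal. For every deception technology, even one that succeeds with an arbitrarily small fixed probability, a finite SDG is constructed whose normalized discounted value oscillates between −1 and 1 as the discount factor tends to one. It is also undecidable whether the limit value is −1 or 1, given that it is one of the two. Conversely, suppose that there are finitely many effort levels, one of them zero. Then the limit value exists, and can be approximated from rational data, if a deceived attacker errs uniformly with any positive probability or if the game is turn-based.**

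## I. Introduction

A defender who hides the state of a system must expect it to leak from time to time. He et al. [1] modeled this by the SDG. They computed foresighted deception policies and found numerically that their advantage grows with the defender's patience. Their analysis assumes that a deceived attacker acts uniformly at random. This leaves open what a patient defender can achieve against an attacker who reasons about what is being hidden.

Two lines of work bear on this question. The first concerns general stochastic games. When the state is observed, the discounted value converges [2] and a uniform value exists [3]. When one player never sees the state, convergence can fail [4], and approximation is undecidable even for a single player [5]. Existence is restored by an informed controller [6], or by a Doeblin condition that makes the initial belief irrelevant [7].

The second line concerns *revealing* models, in which the state is announced with positive probability at every stage, as it is in an SDG with bounded effort. For one player, revelations make several undecidable problems decidable [8], and approximating the long-run value becomes EXPTIME-complete [9]. For two players, [8] gives an undecidability result for a qualitative objective. That paper also cites a workshop talk on games with intermittent observation, which could not be consulted.

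These results suggest that frequent leaks should rescue the limit value, especially as they always inform the weaker player. It is shown here that they do not. The failures of [4] and [5] both occur against a fully informed defender, even if the attacker is shown the state in 99.9% of the timeslots. The mechanism is that small bluffs cover larger ones, and can compound faster than leaks remove them. A converse shows that the randomness assumed in [1] repairs the model, however seldom it occurs.

Some ingredients are borrowed. Square-root gaps in values and the semialgebraic limit argument go back to [2]. Oscillation caused by a discrete set of scales appears in [4]. Checking a counter machine by hidden accumulated weights is used in [10], and the robustness argument for the converse is related to [11].

Section II states the model and the results. Section III develops the construction, and Section IV derives the two negative results from it. Section V gives the converse, and Section VI concludes.

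## II. Problem Formulation

### A. Bluffs That Cover Bluffs

Suppose that the defender can secretly install a configuration, called a *marker*, which lasts for one timeslot. The attacker may run an audit. If the audit catches a marker being installed, the defender loses $u^-$. If the previous marker is in place, the audit backfires and the defender gains $u^+$.

When the old and new markers have probabilities $x$ and $z$, the audit is worth $xu^+-zu^-$ to the defender. It is deterred whenever $z<(u^+/u^-)x$. Leaks only multiply these probabilities by a constant, which a large ratio $u^+/u^-$ offsets. Their logarithms therefore behave like registers to which the game can add numbers.

### B. The SDG with a Rational Attacker

A *technology* consists of $\lambda>0$ and a closed set $\mathcal E\subseteq[0,\infty)$ containing a positive number. Effort $d\in\mathcal E$ conceals the state with probability $\pi(d)=1-e^{-\lambda d}$, at cost $C^D(d)=d-\min\mathcal E$. The case $\mathcal E=[0,\infty)$ is that of [1]. The case $\mathcal E=\{d\}$ gives exogenous revelations with any prescribed probability in $(0,1)$.

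States and actions are finite. In timeslot $n$ the defender sees $s_n$ and chooses $d_n$. The attacker sees $\emptyset$ with probability $\pi(d_n)$; otherwise $s_n$ is *exposed* to it. The players then choose $i_n$ and $j_n$ simultaneously. The defender receives $R(s_n,i_n,j_n)$, and the next state has law $P(\cdot|s_n,i_n,j_n)$.

The defender observes everything. The attacker remembers its observations and its own actions. With the initial state $s$ exposed at no cost, put

$$V_\beta(s)=\sup_{\text{defender}}\ \inf_{\text{attacker}}\ \mathbb E\Big[(1-\beta)\sum_{n\ge1}\beta^{n-1}\big(R(s_n,i_n,j_n)-C^D(d_n)\big)\Big].$$

This is the defender's security level, and is the usual value when $\mathcal E$ is finite.

**Theorem 1:** For every technology there is a finite SDG with a state $o$ such that

$$\liminf_{\beta\to1}V_\beta(o)=-1,\qquad \limsup_{\beta\to1}V_\beta(o)=1 .$$

**Theorem 2:** Fix any technology. Given a finite SDG with rational $R$ and $P$, a state $o$, and the promise that $\lim_{\beta\to1}V_\beta(o)$ exists and belongs to $\{-1,1\}$, it is undecidable which limit occurs.

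## III. Building the Games

Write $V=V_\beta$, $\delta=1-\beta$, $\varepsilon=\delta^{1/32}$ and $L=\log(1/\varepsilon)$. Throughout, $\delta$ is sufficiently small. Arbitrarily small errors due to unattained suprema and infima are omitted.

### A. Gates

There are two absorbing states $\top$ and $\bot$, with rewards $2$ and $-2$. Every other state pays $2$ per timeslot, plus an occasional bonus, and is either a *gate* or a *test state*.

Each state lists some actions. An unlisted defense counts as the first listed one. An unlisted attack leaves a gate unchanged, which is called *waiting*, and sends a test state to $\top$. Gates and test states list different attacks, and one attack is listed nowhere.

An *outcome* is a lottery over gates and absorbing states, possibly with a bonus. Its *worth* is

$$w=\delta\cdot\text{bonus}+\mathbb E\,V(\text{next state}).$$

A *matrix gate* is a $2\times2$ matrix of outcomes, with rows chosen by the defender. Bonuses will occur only in entry $(2,2)$, so each player can avoid them. Hence $|V|\le2$. Fix an integer $K\ge4+4e^{\lambda(4+\min\mathcal E)}$.

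**Fact 1:**

1. In state $s$ the defender can always secure $V(s)$. Once $s$ is exposed, the attacker can hold the defender to $V(s)$.
2. At a gate or absorbing state $s$, waiting until exposure holds the defender to $V(s)+(K-4)\delta$.
3. At a matrix gate $g$, $V(g)=\operatorname{val}[w]+r$ with $0\le r\le K\delta$, where $[w]$ is the matrix of worths.

For a gate $t$, define outcomes $t^{+n}$ and $t^{-n}$ for $0\le n\le32$. The outcome $t^{+0}$ is a fair lottery between $t$ and $\top$, and $t^{-0}$ is one between $t$ and $\bot$. The outcome $t^{\pm32}$ moves to $t$ with bonus $\pm2K$. For other $n$, let $h$ be the largest power of two dividing $n$. Then $t^{\pm n}$ moves to a new gate

$$g=\begin{pmatrix}t^{\pm(n-h)}&t\\ t&g^{\pm(n+h)}\end{pmatrix}.$$

The recursion terminates because $2h$ divides $n\pm h$.

**Proposition 1:** There is $\Gamma\ge1$, depending only on the technology, such that $|V(t)|\le7/4$ implies

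$$\varepsilon^n/\Gamma\le\pm\big(w(t^{\pm n})-V(t)\big)\le\Gamma\varepsilon^n .$$

*Proof:* Both statements are proved in Appendix A. ∎

### B. Tests

A *test* consists of the following data.

- A finite directed multigraph with a start vertex. Every vertex has an outgoing edge, and some edges are *final*, meaning that they end the path.
- Between two and eight markers. Each edge *calls* a subset of them. Edges leaving the start vertex are not final and call nothing.
- Outcomes $U(e,m)$ and $D(e,m)$, without bonuses, for every edge $e$ and marker $m$.

The test is attached to an *anchor*, a matrix gate with a cap $c\in\{1,3/2\}$:

$$t=\begin{pmatrix}c&-c\\ c&G\end{pmatrix}.$$

Here $\pm c$ denotes the lottery over $\top,\bot$ with mean reward $\pm c$, and $G$ is a fair lottery between $t^{-22}$ and an *entry gate*. By Fact 1,

$$V(t)=\min\{c,\max\{-c,w(G)\}\}+r,\qquad 0\le r\le K\delta. \tag{1}$$

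In particular, Proposition 1 applies to $t$.

At the entry gate the defender chooses $k$, which is $0$ or a marker. The attacker may *begin*, which leads to the test state $(\text{start},k)$. It may instead *challenge*, which gives $t^{+10}$ if $k=0$ and $t^{-0}$ otherwise.

At a test state $(v,k)$ the defender idles or chooses a pair $(e,m)$ with $e$ leaving $v$. The attacker plays an edge leaving $v$ or audits such a pair. The transitions are as follows.

| Attack | Situation | Result |
|---|---|---|
| edge $e$ | $k\ne0$ | $t^{+12}$ if $e$ calls $k$, otherwise $t^{+14}$ |
| edge $e$ | $k=0$, $e$ final | $t$ |
| edge $e$ | $k=0$, $e$ ends at $v'$ | $(v',m)$ if the defender chose $(e,m)$, otherwise $(v',0)$ |
| audit $(e,m)$ | $k=m$ | $U(e,m)$ |
| audit $(e,m)$ | $k=0$, defender chose $(e,m)$ | $D(e,m)$ |
| audit $(e,m)$ | otherwise | $t$ |

Put $u^+=w(U)-V(t)$ and $u^-=V(t)-w(D)$. Given real *weights* $y(e,m)$ and a path $e_1,e_2,\dots$ from the start, define the *levels* and *scores*

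$$Y_n(m)=\sum_{i\le n}y(e_i,m),\qquad Z_n=\max_m\big\{Y_n(m)-2L\cdot\mathbf 1[e_{n+1}\text{ does not call }m]\big\}.$$

**Proposition 2:** For every $A\ge0$ there is $B=B(A)\ge1$, otherwise depending only on the technology, with the following properties for every test.

(a) Suppose that $u^-\ge0$ and $u^+\le e^{y+A}u^-$ for all pairs $(e,m)$. Suppose also that some path of at most $L^2$ edges ends with a final edge and has $Z_n\le-Bn$ for all $n\ge1$. Then $V(t)\le-c+K\delta$.

(b) Suppose that $u^+\ge\varepsilon^3$ and $u^+\ge e^{y-A}u^-$ for all pairs. Suppose also that every maximal path has an index $1\le n\le L/B$ with $Z_n\ge Bn$ and with $|Y_i(m)|\le7L$ for all $i\le n$ and all $m$. Then $V(t)\ge c$.

*Proof:* See Appendix B. ∎

A weight $aL+\omega$, with $a\in\{0,\pm1,\pm2\}$ and $\omega$ constant, has a *standard realization*:

$$U=t^{+\max(-a,0)},\qquad D=t^{-\max(a,0)}.$$

If $\omega<0$, then $U$ is used with probability $e^\omega$ and replaced by $t$ otherwise. If $\omega>0$, the same is done to $D$ with probability $e^{-\omega}$. The hypotheses on $u^\pm$ in both (a) and (b) then hold with $A=2\log\Gamma$, whatever $\omega$ is. Final edges always get weight $0$.

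### C. An Irrational Exponent

In a word over $\{\uparrow,\downarrow\}$, let $n_\uparrow$ and $n_\downarrow$ count the letters among the first $n$, and put

$$\xi_n=\sqrt2\,n_\uparrow-n_\downarrow .$$

The *balanced word* plays $\uparrow$ exactly when this keeps $\xi\le(1+\sqrt2)/2$. It satisfies $|\xi_n|<1.21$.

Let $o$ be an anchor with cap $1$. For each sign $\sigma$, add an anchor $z_\sigma$ with cap $3/2$ and the following test with two markers. Edges $\uparrow,\downarrow$ lead from the start to a second vertex. That vertex has loops $\uparrow,\downarrow$ and a final edge. The final edge calls both markers, and the other edges call none.

The pairs $(\downarrow,1)$ and $(\uparrow,2)$ realize the weights $-\sigma L$ and $-2\sigma L$. The pairs $(\uparrow,1)$ and $(\downarrow,2)$ use $o$ itself:

$$(U,D)=(z_+^{+0},\,o)\ \text{ if }\sigma=+,\qquad (U,D)=(o,\,z_-^{-0})\ \text{ if }\sigma=-.$$

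**Proposition 3:** There is a constant $R_0$, depending only on the technology, such that for any test attached to $o$,

$$e^{-R_0}\varepsilon^{\sqrt2}\le\sigma\big(V(z_\sigma)-V(o)\big)\le e^{R_0}\varepsilon^{\sqrt2}.$$

*Proof:* See Appendix C. ∎

Write $o^{\pm\sqrt2}$ for the move to $z_\pm$. Standard realizations at $o$ now also allow $a=\pm\sqrt2$, with $A=R_0+2\log\Gamma$. Fix the corresponding $B$, and fix $b\ge5B$ with $e^b$ an integer.

## IV. Oscillation and Undecidability

Define integers $p_k,q_k$ by $(1+\sqrt2)^k=p_k+q_k\sqrt2$, and put

$$N_k=p_k+q_k,\qquad \zeta_k=\sqrt2q_k-p_k=-(1-\sqrt2)^k .$$

Then $|\zeta_k|\le1/N_k$ and $N_k\le3N_{k-1}$.

**Fact 2:** Let $k\ge3$. If $n=N_k$ and $|\xi_n|\le2.3$, then $\xi_n=\zeta_k$. If $0<n<N_k$, then $|\xi_n|\ge(1+\sqrt2)|\zeta_k|$.

*Proof:* The possible values of $\xi_n$ for a given $n$ differ by multiples of $1+\sqrt2$, and $|\zeta_k|<0.08$. This gives the first claim.

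The second is the classical best-approximation property. Consecutive pairs $(q_k,p_k)$ form a basis of $\mathbb Z^2$, so write $(n_\uparrow,n_\downarrow)=i(q_{k-1},p_{k-1})+j(q_k,p_k)$. The condition $0<n<N_k$ forces $i\neq0$ and $ij\le0$. Since $\zeta_{k-1}\zeta_k<0$, it follows that $|\xi_n|\ge|\zeta_{k-1}|$. ∎

### A. Proof of Theorem 1

Attach to $o$ a test with three markers whose levels are

$$Y_n=(L\xi_n+bn,\ -L\xi_n,\ L\xi_n-bn).$$

Edges $\uparrow,\downarrow$ lead from the start to a second vertex. There each letter has two loops, one calling marker 1 and one calling marker 2. A final edge calls markers 2 and 3.

For large $k$, put $N=N_k$ and choose $\beta$ so that $L=bN/(2|\zeta_k|)$. Then $N=O(\sqrt L)$, and Fact 2 gives

$$L|\xi_n|\ge1.2\,bN\qquad(0<n<N). \tag{2}$$

*Odd $k$.* Here $L\zeta_k=bN/2$. Follow the balanced word for $N$ steps, and then take the final edge. For $0<n<N$, let the next edge call marker 2 if $\xi_n>0$ and marker 1 if $\xi_n<0$.

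By (2), the called level is at most $-0.2bN$. At $n=N$, Fact 2 gives $\xi_N=\zeta_k$, so both called levels equal $-bN/2$. Uncalled markers contribute at most $1.21L+bN-2L$ to the score. Thus $Z_n\le-Bn$ throughout, and Proposition 2(a) gives $V(o)\le-1+K\delta$.

*Even $k$.* Here $L\zeta_k=-bN/2$. On any maximal path, take the first $n\ge1$ at which one of the following occurs.

- $|\xi_n|\ge2.3$. Then marker 1 or 2 gives $Z_n\ge0.3L$.
- $n=N$ and $|\xi_n|<2.3$. Then $Y_n(1)=Y_n(2)=bN/2$, and every available edge calls one of these markers.
- $n<N$ and the next edge is final. Then (2) gives $\max\{Y_n(2),Y_n(3)\}\ge0.2bN$.

In each case $Z_n\ge Bn$. Up to that time $|\xi_i|<4$, so all levels lie in $[-7L,7L]$. Proposition 2(b) gives $V(o)\ge1$.

These discount factors tend to one, and $-1\le V(o)\le1+K\delta$ by (1). The theorem follows. ∎

### B. Proof of Theorem 2

Consider a nondeterministic finite automaton with three integer counters, initially zero. Its instructions increment a counter, decrement it, or assert that it is zero. It is undecidable whether some accepting run makes only true assertions.

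Indeed, such automata simulate two-counter machines, whose halting problem is undecidable [12]. To verify that a counter is positive, move at least one unit from it to the third counter and assert that it is zero. Then move units back and assert that the third counter is zero.

Represent each counter by a real register. Increments and decrements change its register by $\pm\sqrt2$. Additional *shift* loops, available at every automaton state, change one register by $\pm1$. A fourth register, the *clock*, is $\xi_n$.

The test at $o$ is built as follows.

- A first edge leads to the automaton's initial state, and a final edge leaves each accepting state.
- Every nonfinal edge carries a clock letter of the attacker's choice.
- A counter register with content $X_n$ has two markers, with levels $\pm LX_n-bn$. A zero assertion calls both.
- The clock has two markers, with levels $\pm L\xi_n+72bn$. Every edge after the first calls one of them, at the attacker's choice.

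The constants $K$ and $e^b$ are fixed integers, so the game has rational data and is computable from the automaton.

*Suppose that a truthful accepting run exists.* Follow it, shifting all counter registers into $[-1/2,1/2]$ before each instruction. Their moduli stay below $1.92$. At a true assertion the register is an integer, and hence is zero. Let the clock follow the balanced word, always calling the marker with the lower level.

This is one fixed finite path, and $\xi_n\neq0$ for $n\ge1$. As $L\to\infty$, called counter markers have level $-bn$, while all other contributions to the score tend to $-\infty$. Proposition 2(a) gives $V(o)\to-1$.

*Suppose that no such run exists.* For large $L$, let $k\ge3$ be minimal with $L|\zeta_k|\le36bN_k$, and put $N=N_k$. Minimality gives $N_{k-1}^2<L/(36b)$, and hence $L\ge4bN^2$.

On any maximal path, take the first $n\ge1$ at which one of the following occurs. Such an $n$ exists, because a path that reaches a final edge contains a false assertion.

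- Some register has modulus at least $2.3$. Then $Z_n\ge0.3L-bn$.
- $n=N$ and $|\xi_n|<2.3$. Then both clock levels are at least $36bN$.
- The next edge makes a false assertion. Its register equals $\sqrt2\,i-j$, with $i\neq0$ and $|i|+|j|\le n$. Since $|2i^2-j^2|\ge1$, its modulus is at least $1/(2n)$. Therefore $Z_n\ge L/(2n)-bn\ge bn$.

In each case $Z_n\ge Bn$, and the levels so far lie in $[-7L,7L]$. Proposition 2(b) gives $V(o)\to1$. ∎

Both proofs are unchanged if the attacker also sees its rewards, and if each exposure discloses the entire past. The attacker's strategies ignore this information, and rewards are constant during the concealed tests used in Proposition 2(b).

## V. Restoring the Limit Value

Suppose now that in each concealed timeslot the chosen attack is replaced, with probability $\kappa$, by a uniformly random one. The attacker is not told of this, and the defender sees the chosen attack. The attacker of [1] has $\kappa=1$, and that of Section IV has $\kappa=0$.

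Call a game *turn-based* if, at each state, either the transition law does not depend on the attack, or the next state is a function of the attack alone.

**Theorem 3:** Let $\mathcal E$ be finite and contain $0$. If $\kappa>0$, or if $\kappa=0$ and the game is turn-based, then $\lim_{\beta\to1}V_\beta(s)$ exists for every $s$. It is computable to any precision when $R$, $P$, $\kappa$, and all $\pi(d)$ and $C^D(d)$ are rational.

*Proof:* See Appendix D. ∎

In these games a bluff cannot be entirely free merely because its punishment is deterred. The proof shows that the defender then loses little, uniformly in $\beta$, by never concealing more than a bounded number of consecutive timeslots.

## VI. Conclusions and Future Works

Against a rational attacker, an arbitrarily small chance of successful deception can remove the limit value and make it uncomputable when it exists. With finitely many effort levels including zero, a little attacker confusion or alternating moves prevents both failures.

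The counterexamples depend on the technology, and their oscillations occur at discount factors extremely close to one. It remains to determine the complexity of the computation in Theorem 3, and whether those games also have a uniform value.

## Appendix A: Proofs of Fact 1 and Proposition 1

*Proof of Fact 1:* The amount $V(s)$ is guaranteed against an attacker who knows $s$, and the least effort is free. After an exposure, the attacker best-responds to the conditional law of the defender's continuation strategy. This proves part 1.

For part 2, suppose that the continuation after one concealed timeslot of waiting is at most $V(s)+(K-4)\delta$. Effort $d$ then yields at most

$$V(s)+\delta\big(4-C^D(d)+\pi(d)(K-4)\big).$$

This is at most $V(s)+(K-4)\delta$, because $4-C^D(d)\le(K-4)e^{-\lambda d}$. Iterating proves the claim.

For part 3, the attacker plays an optimal mixed column and then waits. The extra timeslot adds at most $4\delta$, which gives the upper bound. An optimal mixed row gives

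$$V(g)\ge\min\{2\delta+\beta V(g),\operatorname{val}[w]\},$$

since $2\delta+\beta X\ge X$ for $X\le2$. The first column shows that $\operatorname{val}[w]\le2$, and the lower bound follows. ∎

*Proof of Proposition 1:* The estimate is proved whenever $|V(t)|\le2-\gamma$, with constants depending on $\gamma>0$. It is immediate for $n=0$ and $n=32$. Proceed by downward induction on $h$.

By induction, $X=\pm(w(t^{\pm(n-h)})-V(t))\asymp\varepsilon^{n-h}$. The first row and column of $g$ place $V(g)$ between $V(t)$ and $V(t)\pm X$, up to $K\delta$. Hence $|V(g)|\le2-\gamma/3$. Induction also gives

$$X'=\pm\big(w(g^{\pm(n+h)})-V(g)\big)\asymp\varepsilon^{n+h},\qquad X'\ge2K\delta .$$

Put $x=\pm(V(g)-V(t))$ and $y=x+X'$. After $V(t)$ is subtracted, the matrix of worths is $\pm\operatorname{diag}(X,y)$. Its value is $\pm Xy/(X+y)$ if $y>0$, and $0$ otherwise.

If $y\le0$, Fact 1 would give $y=X'\pm r>0$, a contradiction. Thus $y>0$ and

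$$y^2/(X+y)=X'\pm r\asymp\varepsilon^{n+h}.$$

Since $X'=o(X)$, it follows that $y\asymp\sqrt{XX'}\asymp\varepsilon^n$, and hence $x\asymp\varepsilon^n$. ∎

## Appendix B: Proof of Proposition 2

*Proof:* All *gains* are measured from $V(t)$. Put

$$\tau=V(t)-w(t^{-22})\in[\varepsilon^{22}/\Gamma,\ \Gamma\varepsilon^{22}],\qquad \gamma=V(\text{entry})-V(t).$$

Then $w(G)=V(t)+(\gamma-\tau)/2$. As $\delta=o(\tau)$, by (1) it suffices to prove $\gamma\le\tau/2$ in (a) and $\gamma>\tau$ in (b).

**(a)** Fix the defender's strategy from the entry gate. If it chooses a marker with probability at least $\Gamma^2\varepsilon^{10}$, a challenge has nonpositive expected gain. Otherwise the attacker begins, and follows the given path while it sees $\emptyset$.

Under this plan, let $x_n(m)$ be the probability of reaching $(v_n,m)$ after $n$ edges with every test state so far concealed. Let $z_n(m)$ be the corresponding probability of being at $(v_n,0)$ with the defender choosing $(e_{n+1},m)$. Then $x_{n+1}(m)\le z_n(m)$.

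At the first $n$ for which some $m$ satisfies

$$z_n(m)\ge e^{y(e_{n+1},m)+A}x_n(m),$$

the attacker audits $(e_{n+1},m)$ instead. The expected gain is $x_nu^+-z_nu^-\le0$. Up to that time,

$$x_n(m)\le\Gamma^2\varepsilon^{10}e^{Y_n(m)+An}.$$

Hence edge $e_{n+1}$ concedes at most $8\Gamma^3\varepsilon^{22}e^{Z_n+An}$ through the outcomes $t^{+12}$ and $t^{+14}$. Since $Z_0=-2L$, the total is at most

$$8\Gamma^3\varepsilon^{22}\Big(\varepsilon^2+\sum_{n\ge1}e^{-(B-A)n}\Big)\le\tau/4$$

when $B$ is large enough.

If a test state $(v,k)$ is exposed, the attacker audits a marker other than $k$. This has nonpositive gain because $u^-\ge0$. After a challenge, an audit or the final edge, it waits. If play has left the test unnoticed, its planned actions already amount to waiting.

Each timeslot in the test adds at most $4\delta$, and the final wait adds at most $K\delta$. These errors total $O(\delta L^2)=o(\tau)$. Thus $\gamma\le\tau/2$.

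**(b)** Every state of the test has value at least $V(t)$. Indeed, idling earns $2$ per timeslot until an outcome of worth at least $V(t)$ occurs.

Fix a positive effort $d_0\in\mathcal E$, and put

$$\theta=\pi(d_0),\qquad \rho=\theta e^{-A}/2,\qquad \alpha=1/(32\Gamma^2).$$

Take $B\ge2\log(1/\rho)$, so that $\rho^n\ge\varepsilon^{1/2}$ for $n\le L/B$.

Call a path $e_1,\dots,e_n$ *open* if $Z_i<Bi$ for $1\le i<n$. By hypothesis, an open path has no final edge and satisfies $n\le L/B$ and $|Y_n(m)|\le7L$.

At the entry gate the defender chooses each marker with probability $\alpha\varepsilon^{10}$. A challenge then yields a gain of at least $\varepsilon^{10}/(4\Gamma)$. In the test the defender uses effort $d_0$. It switches to an optimal continuation when a state is exposed, play leaves the test, or the path ceases to be open.

Along each open path it maintains

$$x_n(m)=\alpha\theta\varepsilon^{10}\rho^ne^{Y_n(m)}.$$

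To do so, at $(v_n,0)$ it chooses $(e,m)$ with unconditional probability $e^{y(e,m)-A}x_n(m)/2$, for every edge $e$ that keeps the path open. Otherwise it idles. Each of these probabilities is at most $\varepsilon^3$. They are feasible, since induction gives $x_n(0)\ge(\theta/2)^{n+1}\ge\varepsilon$.

While the attacker sees only $\emptyset$, a pure strategy is a fixed sequence of actions. After some $n\le L/B$ edges it must do one of three things.

- It audits. The gain is at least $x_n(m)u^+/2\ge\alpha\theta\varepsilon^{20.5}/2$.
- It plays an unlisted action. The gain is at least $x_n(0)/4\ge\varepsilon/4$.
- It plays an edge with $n\ge1$ and $Z_n\ge Bn$. The gain is at least $\alpha\theta\varepsilon^{22}(\rho e^B)^n/\Gamma$.

Each gain is at least $2\tau$ when $B$ is large enough. All other continuations have value at least $V(t)$. Discounting does no harm because the interim reward is $2$, and effort costs only $O(\delta L)$.

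Allowing also for waiting at the entry gate,

$$V(\text{entry})\ge\min\{2\delta+\beta V(\text{entry}),\ V(t)+3\tau/2\}.$$

Since $V(t)+3\tau/2<2$, this gives $\gamma\ge3\tau/2$. ∎

## Appendix C: Proof of Proposition 3

*Proof:* In this proof let $B=B(2\log\Gamma)$ and $R_0=30B$. Assign the weight $\sigma\sqrt2L+\omega$ to the two pairs that use $o$. Then

$$Y_n(1)=\sigma L\xi_n+\omega n_\uparrow,\qquad Y_n(2)=-\sigma\sqrt2L\xi_n+\omega n_\downarrow .$$

Suppose first that $V(z_\sigma)-V(o)\le\sigma e^{-\sigma R_0}\varepsilon^{\sqrt2}$. The hypotheses on $u^\pm$ in Proposition 2(b) then hold with $\omega=R_0$. On every path,

$$\sqrt2Y_n(1)+Y_n(2)\ge R_0n .$$

Hence $\max_mY_n(m)\ge10Bn$ and $\min_mY_n(m)\ge-\sqrt2\max_mY_n(m)$.

Take the first $n\ge1$ at which the next edge is final or $\max_mY_n(m)\ge2.3L$. Then $n\le0.3L/B$, and $Z_n\ge Bn$ in both cases. One step raises a level by at most $2L$, so the levels so far lie in $[-6.1L,4.3L]$. Thus $V(z_\sigma)\ge3/2$. This contradicts the supposition, because $V(o)\le1+K\delta$.

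Suppose next that $V(z_\sigma)-V(o)\ge\sigma e^{\sigma R_0}\varepsilon^{\sqrt2}$. The hypotheses on $u^\pm$ in Proposition 2(a) hold with $\omega=-R_0$. Follow the balanced word for $\lceil L\rceil$ steps, and then take the final edge. Since $n_\uparrow,n_\downarrow\ge n/3-1$,

$$Y_n(m)\le1.72L+30B-10Bn .$$

This gives $Z_n\le-Bn$ before the final edge, where nothing is called. It also does so at the final edge, where $n\ge L$. Thus $V(z_\sigma)\le-3/2+K\delta$, which contradicts the supposition because $V(o)\ge-1$. ∎

## Appendix D: Proof of Theorem 3

Notation is local to this appendix. Let $\mathcal S$ be the state set. Scale payoffs so that $|R|+C^D\le1$, take $\beta\ge1/2$, and put $\theta=\max\pi(d)<1$. Let $\tilde P$ and $\tilde R$ be the transition law and expected reward in a concealed timeslot.

For $p\in\mathbb R_+^{\mathcal S}$, a *move* from $p$ is a vector $x\ge0$, indexed by triples $\alpha=(s,d,i)$, with $\sum_{d,i}x(s,d,i)\le p(s)$. It gives the probability of being at $s$, spending $d$, and playing $i$ if concealed. Unassigned mass spends $0$.

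Put $M_j(\alpha,s')=\beta\pi(d)\tilde P(s'|s,i,j)$. Its row sums are at most $\theta$, and its positive entries are at least some $\mu>0$ independent of $\beta$. For an array $c=(c_j(\alpha))$, define

$$g_0^c=0,\qquad g_{n+1}^c(p)=\max_x\min_j\{c_j\cdot x+g_n^c(xM_j)\}.$$

These functions are nonnegative, monotone and positively homogeneous. They increase with $n$ to a limit $g_\infty^c$.

**Lemma 1:** For every $\eta>0$ there is $N$, computable from rational $\eta,\theta,\mu$ and the dimensions, with the following property. If $a\ge0$ and $c_j(\alpha)\ge-a(\alpha)$ for all $j,\alpha$, then

$$g_\infty^c\le(1+\eta)\,g_N^{c+\eta a}.$$

*Proof:* Write $h_n=g_n^{c+\eta a}$. By homogeneity, it suffices to show that $h_N(p)\le1$ implies $g^c_\infty(p)\le1+\eta$.

A *type* is a vector $\omega\in\mathbb R_+^{\mathcal S}$ whose entries are among $0$, the numbers $p(s)$, and the finite numbers $1/a(\alpha)$. With $0/0=0$ and $\max\emptyset=0$, define

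$$\|q\|_\omega=\sum_s\frac{q(s)}{\omega(s)},\qquad T_j\omega(s')=\max_{\alpha:\,M_j(\alpha,s')>0}\min\{\omega(s),1/a(\alpha)\}.$$

Only vectors $q$ with finite norm are considered. Every move $x$ from $q$ satisfies

$$\|xM_j\|_{T_j\omega}\le\theta\big(\|q\|_\omega+a\cdot x\big). \tag{3}$$

Let $m$ be the number of triples, and put $\mu'=\mu/m$. Adding $\nu\min\{\omega(s),1/a(\alpha)\}/m$ to each $x(\alpha)$ gives a move from $q+\nu\omega$. Therefore

$$h_{n+1}(q+\nu\omega)\ge\min_j\{(c_j+\eta a)\cdot x-\nu+h_n(xM_j+\mu'\nu T_j\omega)\}. \tag{4}$$

Put $\sigma=\eta/(2|\mathcal S|)$ and

$$G_\omega(q)=h_n(q+\nu\|q\|_\omega\,\omega)+\sigma\|q\|_\omega .$$

A *certificate of order $N$* consists of integers $n,1/\nu\le N$ and a set $F$ of types containing $p$, with two properties. First, $G_p(p)\le1+\eta$. Second, for every $\omega\in F$ and every move $x$ from any $q$, some $j$ satisfies

$$T_j\omega\in F,\qquad c_j\cdot x+G_{T_j\omega}(xM_j)\le G_\omega(q). \tag{5}$$

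Induction on the horizon then gives $g_\infty^c(p)\le G_p(p)\le1+\eta$.

For fixed $N$, the assertion that every instance $(M,c,a,p)$ with $h_N(p)\le1$ has a certificate of order $N$ is a first-order sentence over the reals. It is therefore decidable, and it remains only to show that it holds for some $N$.

Otherwise choose a counterexample for each $N$. Pass to a subsequence on which the supports of the $M_j$ and the ordering of the numbers defining the types are constant. The types and the maps $T_j$ are then identified across instances.

Let $y\omega$ denote the coordinatewise product. By monotonicity, homogeneity and a diagonal argument, each function $y\mapsto h_n(y\omega)$ may be assumed either to tend to infinity or to converge locally uniformly on the open orthant. Let $H_\omega$ be the supremum over $n$ of these limits, and let $F$ be the set of types for which it is finite. Then $p\in F$ and $H_p(\mathbf 1)\le1$.

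For $\omega\in F$, extend $H_\omega$ to the closed orthant by $H_\omega(y)=\inf_{\nu>0}H_\omega(y+\nu\mathbf 1)$. The extension is upper semicontinuous as an infimum of continuous functions. It is lower semicontinuous by monotonicity and homogeneity. It is thus uniformly continuous on bounded sets.

Take $0<\zeta\le\min\{\sigma(1-\theta)/9,\,1/2\}$. Choose first $\nu\le\zeta$ small with $1/\nu$ an integer, then $n$ large, and then an instance far along the subsequence. This ensures that

$$|h_{n'}(q+\nu'\omega)-H_\omega(q/\omega)|\le2\zeta \tag{6}$$

whenever $\omega\in F$, $\|q\|_\omega\le1$, $n'\in\{n,n+1\}$ and $\nu'\in\{\nu,\mu'\nu\}$. It also ensures that

$$h_n(\mu'\nu\omega)>3+\max_{\omega'\in F}H_{\omega'}(\mathbf 1)\qquad(\omega\notin F).$$

To verify (5), normalize so that $\|q\|_\omega+a\cdot x=1$, and take the minimizing $j$ in (4). Since $c_j\cdot x\ge-1$, the last display forces $T_j\omega\in F$. Then (3), (4) and (6) give

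$$c_j\cdot x+G_{T_j\omega}(xM_j)-G_\omega(q)\le9\zeta+\sigma\theta-\sigma\|q\|_\omega-\eta\,a\cdot x\le9\zeta-\sigma(1-\theta)\le0 .$$

Also $G_p(p)\le1+(\sigma+2\zeta)|\mathcal S|\le1+\eta$. This is a certificate, which is a contradiction. ∎

*Proof of Theorem 3:* An *$n$-episode* starts at an exposed state, ends at the next exposure, and forces effort $0$ after $n$ concealed timeslots. Let $\Phi_n(u)(s)$ be its value with terminal payoff $u$. The standard recursion for games with one fully informed player [13] gives

$$\Phi_n(u)(s)=\max_\chi\min_j\Big\{\delta R(s,\chi,j)+\beta P(\cdot|s,\chi,j)u+g_n^{c(u)}\big(\beta P(\cdot|s,\chi,j)\big)\Big\}.$$

Here $\chi$ is a mixed defense, and

$$c(u)_j(\alpha)=-\delta C^D(d)+\pi(d)\big[\delta\tilde R(s,i,j)+\beta\tilde P(\cdot|s,i,j)u-u(s)\big].$$

Each $\Phi_n$ is a monotone $\beta$-contraction. Its fixed point $V^n_\beta$ is at most the fixed point $V_\beta$ of $\Phi_\infty$.

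Take $\eta$ small and $N$ from Lemma 1. Put $u=V_\beta^N$ and, for small $\gamma,\gamma'>0$,

$$u'(s)=u(s)-\gamma\sum_{s'}|u(s)-u(s')|+\gamma' .$$

Thus $u'$ is an increasing concave function of $u$, with a kink at each value of $u$. Fix $s_0$ and put $f=u-u(s_0)$. For some $k>0$ with $|k-1|\le\gamma|\mathcal S|$,

$$u'-u'(s_0)\le kf-\gamma|f|,\qquad |u'-u'(s_0)|\le2|f|. \tag{7}$$

All implicit constants below are explicit and depend only on the game. Define

$$\ell_j(\alpha)=\delta+\pi(d)\big(|f(s)|+\tilde P(\cdot|s,i,j)|f|\big).$$

Then $|c(u')_j|=O(\ell_j)$. Moreover,

$$c(u')_j\ge-O\big(\min_{j'}\ell_{j'}\big). \tag{8}$$

If $\kappa>0$, or if the transition does not depend on the attack, this holds because the $\ell_j$ are comparable.

In the remaining case, $\kappa=0$ and attack $j$ leads surely to some $s'$. From the unit mass at $s'$, a move that conceals probability $y$ gains at most $y(\Phi_{N-1}(u)(s')-u(s'))\le0$. So $g_N^{c(u)}$ vanishes there, and $u=\Phi_N(u)$ implies $u(s')\ge u(s)-O(\delta)$. Hence $c(u')_j\ge-O(\delta)$, which proves (8).

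By Lemma 1 and (8), $\Phi_\infty(u')(s_0)$ is at most the value of the $N$-episode with terminal payoff $u'$ and an extra payment $O(\eta)\ell_j$ per timeslot.

Let $T\ge1$ be the episode's length and $s_T$ its terminal state. Each timeslot is exposed with conditional probability at least $1-\theta$. Hence $\mathbb ET=O(1)$, and the expected discounted extra payments total

$$O(\eta)\big(\delta+\mathbb E[\beta^T|f(s_T)|]\big).$$

For any strategy pair, let $W$ be the payoff of the ordinary $N$-episode with terminal payoff $u$. Let $W'$ be the payoff with $u'$ and the extra payments. By (7) and $\delta\le1-\beta^T\le\delta T$,

$$W'-u'(s_0)\le k\big(W-u(s_0)\big)+\big(O(\eta)-\gamma\big)\mathbb E[\beta^T|f(s_T)|]+\big(O(\eta+\gamma)-\gamma'\big)\delta .$$

Choose $\gamma$ and then $\gamma'$, both $O(\eta)$, so that the last two terms are nonpositive. Taking values and using $\Phi_N(u)=u$ gives $\Phi_\infty(u')\le u'$. Therefore

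$$V_\beta^N\le V_\beta\le V_\beta^N+O(\eta)\qquad\text{for all }\beta\in[1/2,1).$$

For fixed $N$, the function $\beta\mapsto V_\beta^N$ is bounded and semialgebraic, so it converges as $\beta\to1$. For rational data, its limit is computable by quantifier elimination. Since $\eta$ is arbitrary, both claims follow. ∎
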